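# Entropy Lower Bounds for Randomized Efficient Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Jiang, Maddalena and Jones showed that a deterministic algorithm needs $\Omega(H(4\epsilon)/\log(R/\epsilon))$ exact evaluations to minimize, to accuracy $\epsilon$, every function in the ball of radius $R$ of a reproducing kernel Hilbert space (RKHS). Here $H$ is the metric entropy of the ball. We prove an inequality for adaptive randomized algorithms with arbitrary linear queries that contains their theorem as the case of failure probability zero. For every Hölder continuous kernel, it gives their bound for all $T$-query algorithms that fail with probability at most $1/(2T)$. If the entropy grows like a power of $1/\epsilon$, failure probability $1/2$ suffices, and at failure probability $\epsilon/R$ the logarithm disappears. At high confidence, we determine the complexity with linear queries for every continuous kernel, up to absolute constants in cost and accuracy. Finally, we construct a continuous kernel on which randomized function evaluations beat the entropy bound polynomially, so the Hölder condition cannot simply be dropped.

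## 1 Introduction

When each evaluation of an objective is expensive, one wants to know how many evaluations are unavoidable. For objectives in an RKHS ball, Xu et al. [1, Thm. 5.1] gave an answer that applies to every kernel:
$$T=\Omega\left(\frac{H(4\epsilon)}{\log(R/\epsilon)}\right).\tag{1}$$
Their adversary answers zero to every query and then places a minimum where the algorithm has not looked. This requires knowing the queries in advance, so it says nothing about Thompson sampling or random initial designs. The authors point out this obstacle and conjecture that randomness improves worst-case performance.

The closest general estimate for randomized optimization that we know is due to Krieg [2]. It loses a factor $T$ in accuracy, which changes the exponent when the entropy is polynomial. We remove this loss for all Hölder kernels. Table 1 compares the bounds.

| Work | Algorithms | Kernels | Lower bound on $T$ |
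|---|---|---|---|
| [1] | deterministic | continuous | $\epsilon^{-p}/\log(1/\epsilon)$ |
| From the norm estimate in [2] | randomized | continuous | at best $\epsilon^{-p/(1+p)}$ |
| This paper | randomized, $\delta=1/2$ | Hölder | $\epsilon^{-p}/\log(1/\epsilon)$ |
| This paper | randomized, $\delta\le\epsilon$ | Hölder | $\epsilon^{-p}$ |

*Table 1. Orders of the lower bounds when $R=1$ and $H(\epsilon)=\Theta(\epsilon^{-p})$. The failure probability is $\delta$.*

Our contributions are the following.

- We extend (1) to randomized algorithms, with explicit dependence on the failure probability (Theorem 5.1 and Corollary 5.1).
- We characterize the high-confidence complexity with linear queries (Theorem 5.2). For Matérn kernels, the entropy exponent $d/(\nu+d/2)$, which left a gap in [1], turns out to be exact in this model.
- We show that (1) is false for randomized algorithms if the kernel is only continuous (Theorem 6.1).

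## 2 Related work

**Deterministic complexity.** On convex symmetric classes, deterministic optimization is essentially equivalent to uniform approximation [6]. Neumayer and Ullrich [4] showed that, in an RKHS, function values are as good as linear queries for the latter, up to constants. Widths therefore settle the deterministic problem. Bull [5] found the rate for Matérn kernels.

**Randomized complexity.** Lower bounds for randomized approximation are given in [7, 8]. They do not transfer directly to optimization, because an optimizer need not recover the function. Krieg [2] used the Brunn–Minkowski inequality to show that $n$ linear queries leave an uncertainty of order at least $1/n$ about a norm on its unit ball in $\mathbb R^{2n}$. If $H(\epsilon)=\Theta(\epsilon^{-p})$, such a ball inside the function class has radius $O(n^{-1/p})$, which explains the second row of Table 1. Our Lemma 5.2 is a version of his argument. Our upper bound uses Mathé's Gaussian estimator [9], which Kunsch [10] applied to RKHSs.

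**Noisy kernel bandits.** Ma and Scarlett [3] proved regret lower bounds for general kernels under observation noise. They construct hard functions from a regularized version of the Kiefer–Wolfowitz design [11], and remove a logarithm by comparing two scales. We use the same functions and the same device. Their bounds vanish with the noise, so we hide the functions behind a small Gaussian function instead. Hiding a spike in a Gaussian vector is familiar from adaptive sparse recovery [12].

## 3 Problem Statement

**Assumption 3.1.** The set $\mathcal X\subset\mathbb R^d$ is nonempty and compact. The kernel $k$ is continuous on $\mathcal X\times\mathcal X$, and $k(x,x)\le1$.

Let $\mathcal H$ be the real RKHS on $\mathcal X$, with norm $\|\cdot\|$. Put $k_x=k(x,\cdot)$ and $S=\{f\in\mathcal H:\|f\|\le R\}$. This is the set called $S(\mathcal X)$ in [1]. Note that $\|f\|_\infty\le\|f\|$.

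**Definition 3.1 (Randomized algorithm).** An algorithm with $T\ge1$ queries draws a random seed. At step $t$ it chooses $q_t\in\mathcal H$ and observes $\langle q_t,f\rangle$. After $T$ steps it reports $\hat x\in\mathcal X$. All choices are Borel functions of the seed and the earlier observations. Its *regret* is $f(\hat x)-\min f$. It is an *$(\epsilon,\delta)$-algorithm* if, for each $f\in S$, the regret exceeds $\epsilon$ with probability at most $\delta$.

Function evaluations are the queries $q_t=k_{x_t}$, so all our lower bounds apply to them. We assume $0\le\delta\le1/2$ and write
$$\ell=\log(1/\delta),$$
with $1/\ell=0$ when $\delta=0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. By scaling, we take $R=1$ in all proofs.

## 4 Preliminary

**Definition 4.1 (Entropy and widths).** The entropy $H(s)$ is the logarithm of the least number of closed $\|\cdot\|_\infty$-balls of radius $s$ that cover $S$. For a finite-dimensional subspace $E\subset\mathcal H$, let
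$$\rho(E)=\sup_{x\in\mathcal X}\operatorname{dist}(k_x,E),\qquad w_m=\inf_{\dim E\le m}\rho(E).$$

Thus $H(s)=0$ for $s\ge R$, and $\|f\|_\infty\le\rho(E)\|f\|$ for $f\perp E$.

**Definition 4.2 (Grid).** A nonempty finite set $Z\subset\mathcal X$ is an *$\epsilon$-grid* if
$$\|f\|_\infty\le2\max_{z\in Z}|f(z)|+\frac{\epsilon}{8R}\|f\|\qquad\text{for all }f\in\mathcal H.\tag{2}$$
We fix a smallest $\epsilon$-grid $Z$ and put $L=L(\epsilon)=\log(4|Z|)$.

Any $\epsilon/(8R)$-net for the distance $\|k_x-k_y\|$ is an $\epsilon$-grid, so $L$ is finite. It is nonincreasing in $\epsilon$. If $k$ is Hölder continuous with exponent $\beta$, then $\|k_x-k_y\|^2=O(|x-y|^\beta)$, and hence
$$L(\epsilon)=O(\log(R/\epsilon)).\tag{3}$$

We use two standard Gaussian estimates. First, $N$ centered Gaussian variables of variance at most $\sigma^2$ have expected maximal absolute value at most $\sigma\sqrt{2\log(2N)}$. The second is the following.

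**Proposition 4.1 (Dual Sudakov inequality [13]).** Let $|\cdot|$ be a seminorm on $\mathbb R^N$ and let $g$ be standard Gaussian. The Euclidean unit ball can be covered by at most $\exp(C(\mathbb E|g|/t)^2)$ balls of $|\cdot|$-radius $t$.

We also need two elementary facts about algorithms.

**Lemma 4.1.** Suppose an $(\epsilon,\delta)$-algorithm with $T$ queries exists, and let $r\ge1$ be an integer. Then some procedure with $2r(T+1)$ queries returns a number $v$ such that:

- $0\le v\le\|f\|_\infty$ for every $f\in\mathcal H$ and every seed;
- $\mathbb P(\|f\|_\infty>v+\epsilon)\le\delta^r$ for every $f\in S$.

We say that the procedure *misses* when $\|f\|_\infty>v+\epsilon$.

**Lemma 4.2.** Fix the seed of a procedure that makes $n<N$ adaptive linear queries to a vector in $\mathbb R^N$. Then $\mathbb R^N$ is partitioned into affine subspaces $V_y$, $y\in\mathbb R^n$, of codimension $n$, on each of which the output is constant. These *fibers* depend measurably on $y$ and the seed, and
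$$\int_{\mathbb R^N}\varphi=\int_{\mathbb R^n}\Big(\int_{V_y}\varphi\Big)\,dy\qquad\text{for every Borel }\varphi\ge0.$$

## 5 Main Results

We show that a successful algorithm forces the existence of a low-dimensional subspace close to all the $k_x$, and then use this subspace to cover $S$. Coarse scales and scales near $\epsilon$ need different subspaces. Lemma 5.3 and Theorem 5.1 are proved here. The other lemmas and theorems are proved in the Appendix.

The covering step adapts the orthogonal decomposition of [1].

**Lemma 5.1.** Suppose that $N_0$ balls of $\|\cdot\|_\infty$-radius $3s/4$ cover $S\cap E^\perp$. Then, for $s'\ge s$,
$$H(s)\le H(s')+\log N_0+\dim E\cdot\log(1+32s'/s).$$

Coarse scales are handled by the method of Krieg [2].

**Lemma 5.2.** If an $(\epsilon,1/2)$-algorithm with $T$ queries exists, then some subspace $E$ satisfies $\dim E\le CT$ and $R\rho(E)\le CT^{3/2}\epsilon$.

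The next lemma is the key step.

**Lemma 5.3.** If an $(\epsilon,\delta)$-algorithm with $T$ queries exists, then some subspace $E$ satisfies
$$\dim E\le CT\Big(1+\frac L\ell\Big),\qquad R\rho(E)\le\epsilon\max\Big\{\frac32,\ C\sqrt{\frac T\ell}\Big\}.$$

*Proof.* We may assume $\delta>0$, since the case $\delta=0$ follows by taking $\delta$ small enough. Use the procedure of Lemma 4.1 with $r=2$. It makes $n=4(T+1)$ queries. Put
$$K=2000,\qquad m=K^2n\Big(1+\frac L\ell\Big),\qquad\kappa=\epsilon\max\Big\{\frac54,\ K\sqrt{\frac n\ell}\Big\},\qquad\lambda=\frac{\kappa^2}m.$$

*Step 1: an optimal design.* Choose a finite set $Y$ with $Z\subset Y\subset\mathcal X$ such that every $k_x$ is within $\epsilon/10$ of some $k_y$, $y\in Y$. We work in the span of these $k_y$. For a probability measure $\mu$ on $Y$, let
$$\Sigma=\sum_y\mu(y)\,k_y\otimes k_y,\qquad A=\Sigma+\lambda I,\qquad D=\operatorname{tr}(\Sigma A^{-1}).$$
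Choose $\mu$ to maximize $\log\det A$. Differentiating towards the point mass at $y$ gives
$$\langle k_y,A^{-1}k_y\rangle\le D\qquad(y\in Y).\tag{4}$$
The $\mu$-average of the left side is $D$, so equality holds on the support of $\mu$.

It suffices to prove $D\le m$. Indeed, let $E$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $\lambda/5$. Each contributes at least $1/6$ to $D$, so $\dim E\le6m$. By (4),
$$\operatorname{dist}(k_y,E)^2\le1.2\lambda D\le1.2\kappa^2.$$
Hence $\rho(E)\le1.1\kappa+\epsilon/10\le1.2\kappa$, as required.

Assume from now on that $D>m$.

*Step 2: a small Gaussian function.* Let $U$ be the range of $\Sigma$, so that $\dim U\ge D>n$. For $\xi\in U$, define
$$f_\xi=\frac{\sigma}{\sqrt D}A^{-1}\Sigma^{1/2}\xi,\qquad\sigma=10^{-3}\min\Big\{\sqrt\lambda,\ \frac\epsilon{\sqrt L}\Big\}.$$
Since $A^{-1}\Sigma A^{-1}\preceq A^{-1}\preceq\lambda^{-1}I$, we obtain, using (4),
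$$\|f_\xi\|\le\frac{\sigma\|\xi\|}{\sqrt{\lambda D}},\qquad|f_\xi(y)|\le\sigma\|\xi\|\quad(y\in Y).\tag{5}$$
Now let $\xi$ be standard Gaussian on $U$. Then
$$\mathbb E\|f_\xi\|^2=\frac{\sigma^2}D\operatorname{tr}(\Sigma A^{-2})\le\frac{\sigma^2}\lambda,$$
and each $f_\xi(y)$ has variance at most $\sigma^2$. Together with (2), this gives
$$\mathbb E\|f_\xi\|\le10^{-3},\qquad\mathbb E\|f_\xi\|_\infty\le2\sigma\sqrt{2L}+10^{-3}\frac\epsilon8\le3\cdot10^{-3}\epsilon.\tag{6}$$

*Step 3: a spike that leaves the output unchanged.* Draw $z\sim\mu$, with $z$, $\xi$ and the seed $\omega$ independent. Put
$$a=\frac{9\epsilon}8,\qquad u=\frac a{\sigma\sqrt D}\,\Sigma^{-1/2}k_z\in U.$$
Then $f_u=(a/D)A^{-1}k_z$. Equality in (4) and the bound $\lambda D>\kappa^2$ yield
$$f_u(z)=a,\qquad\|f_u\|\le\frac a{\sqrt{\lambda D}}\le0.9.$$

Queries to $f_\xi$ are linear in $\xi$, so Lemma 4.2 applies on $U$. Let $P=P(\omega,\xi)$ be the orthogonal projection onto the $n$-dimensional normal space of the fiber through $\xi$. The vector $u$ is independent of $P$, and $\mathbb E[u\otimes u]=a^2I_U/(\sigma^2D)$. Therefore
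$$\mathbb E\|Pu\|^2=\frac{a^2n}{\sigma^2D}.$$
Let $G$ be the event that
$$\|f_\xi\|\le\frac1{40},\qquad\|f_\xi\|_\infty\le\frac\epsilon{40},\qquad\|Pu\|^2\le\frac{4a^2n}{\sigma^2D}.$$
By (6) and Markov's inequality, $\mathbb P(G)\ge1-0.04-0.12-0.25>1/2$.

On $G$, the bounds (5) and $n/D\le K^{-2}$ give
$$\|f_{Pu}\|\le\frac2K\le\frac1{40},\qquad|f_{Pu}(z)|\le\frac{2a}K\le\frac\epsilon{40}.$$
The vectors $\xi_\pm=\xi\pm(I-P)u$ lie in the same fiber as $\xi$. On $G$, the procedure therefore returns the same value $v\le\epsilon/40$ on $f_\xi$, $f_{\xi_+}$ and $f_{\xi_-}$. However,
$$\|f_{\xi_\pm}\|\le0.9+\frac2{40}<1,\qquad|f_{\xi_\pm}(z)|\ge\frac{9\epsilon}8-\frac{2\epsilon}{40}>v+\epsilon.$$
So on $G$, both $\xi_+$ and $\xi_-$ belong to
$$B_\omega=\{\zeta\in U:\ f_\zeta\in S\text{ and the procedure with seed }\omega\text{ misses on }f_\zeta\}.$$

*Step 4: removing the dependence on the seed.* Every fixed $\zeta$ lies in $B_\omega$ with probability at most $\delta^2$. Let $\gamma$ be the standard Gaussian density on $U$. Since $u$ is independent of $\omega$,
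$$\delta^2\ge\mathbb E_{\omega,z}\,\frac12\sum_\pm\int\mathbf 1_{B_\omega}(\zeta)\,\gamma(\zeta\mp u)\,d\zeta.$$
For fixed $\omega$ and $z$, the map $\xi\mapsto\xi_\pm$ translates each fiber within itself. By Lemma 4.2 it preserves Lebesgue measure. Substitute $\zeta=\xi_\pm$, so that $\zeta\mp u=\xi\mp Pu$, and restrict the integral to $G$. This gives
$$\begin{aligned}
\delta^2&\ge\mathbb E_{\omega,z}\int\mathbf 1_G\,\frac{\gamma(\xi-Pu)+\gamma(\xi+Pu)}2\,d\xi\\
&=\mathbb E\Big[\mathbf 1_G\,e^{-\|Pu\|^2/2}\cosh\langle\xi,Pu\rangle\Big]
\ \ge\ \frac12\exp\Big(-\frac{2a^2n}{\sigma^2D}\Big).
\end{aligned}$$
Since $2\delta^2\le\delta$ and $D>m$, it follows that
$$\ell\le\frac{3\epsilon^2n}{\sigma^2m}=3\cdot10^6\max\Big\{\frac{\epsilon^2n}{\kappa^2},\ \frac{nL}m\Big\}\le\frac{3\cdot10^6}{K^2}\,\ell<\ell.$$
This contradiction proves $D\le m$. ∎

We can now state the main theorem.

**Theorem 5.1.** Let Assumption 3.1 hold, let $0<\epsilon\le R/4$, and put $L=L(\epsilon)$.

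(a) Every $(\epsilon,\delta)$-algorithm with $T$ queries satisfies
$$T\ \ge\ c\,\frac{H(2\epsilon)}{\log\frac R\epsilon+L\,\frac{\log(2T)}{\log(1/\delta)}}.$$

(b) For all $s'\ge s\ge2\epsilon$, it also satisfies
$$T\ \ge\ c\,\frac{H(s)-H(s')}{\big(1+\frac L{\log(1/\delta)}\big)\log\frac{2s'}s}.$$
This part holds for every $\epsilon>0$.

(c) Every algorithm with $T$ queries and expected regret at most $\epsilon$ for all $f\in S$ satisfies
$$T\ \ge\ c\,\frac{H(4\epsilon)}{\log\frac R\epsilon+L\log\log(4T)}.$$

Taking $\delta=0$ in (a) recovers (1). In the proof, Lemma 5.3 bounds the entropy gained each time the scale is halved. By Lemma 5.2, this bound is needed for only $O(\log(2T))$ scales.

*Proof.* (b) Take $E$ from Lemma 5.3. We claim that $S\cap E^\perp$ can be covered by $N_0$ balls of radius $3\epsilon/2$, with $\log N_0\le CTL/\ell$. If $\rho(E)\le3\epsilon/2$, one ball suffices.

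Otherwise, $\rho(E)^2\le C\epsilon^2T/\ell$. Let $W$ be the span of the projections of the $k_z$, $z\in Z$, onto $E^\perp$. The values on $Z$ of a function in $E^\perp$ depend only on its projection onto $W$. For a standard Gaussian $g$ on $W$,
$$\mathbb E\max_{z\in Z}|g(z)|\le\rho(E)\sqrt{2L}.$$
Proposition 4.1 with $t=\epsilon/4$ splits $S\cap E^\perp$ into at most $\exp(CTL/\ell)$ sets, each of diameter at most $\epsilon/2$ on $Z$. By (2), each has diameter at most $\epsilon+\epsilon/4$ on $\mathcal X$. This proves the claim. Since $3\epsilon/2\le3s/4$, Lemma 5.1 gives (b).

(a) Take $E$ from Lemma 5.2. Put $s_*=C_1T^{3/2}\epsilon$, where the absolute constant $C_1\ge4$ is large enough that $\rho(E)\le3s_*/4$. Then
$$H(\min\{s_*,1\})\le CT\log(1/\epsilon).\tag{7}$$
Indeed, the left side is zero if $s_*\ge1$. Otherwise, apply Lemma 5.1 with $s=s_*$, $s'=1$ and $N_0=1$.

Now use (b) with $s=2\epsilon$ and $s'=\min\{s_*,1\}$. We obtain
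$$H(2\epsilon)\le CT\log(1/\epsilon)+CT(1+L/\ell)\log(s'/\epsilon).$$
The factor $\log(s'/\epsilon)$ is at most $\log(1/\epsilon)$, and it is also at most $C\log(2T)$. This proves (a).

(c) By Markov's inequality, the algorithm is a $(2^j\epsilon,2^{-j})$-algorithm for every $j\ge1$. Since $L(2^j\epsilon)\le L$, part (b) gives
$$H(2^{j+1}\epsilon)-H(2^{j+2}\epsilon)\le CT(1+L/j).$$
Let $J\ge1$ be the least integer with $2^{J+2}\epsilon\ge\min\{2s_*,1\}$. Then $J\le C\min\{\log(1/\epsilon),\log(2T)\}$. Sum over $1\le j\le J$, and bound $H(2^{J+2}\epsilon)$ by the argument for (7) at accuracy $2\epsilon$. The result is
$$H(4\epsilon)\le CT\big(\log(1/\epsilon)+J+L(1+\log J)\big),$$
which proves (c). ∎

**Corollary 5.1.** Let $k$ be Hölder continuous. The following hold as $\epsilon\to0$, with constants depending on $k$ and $\mathcal X$.

1. Every $(\epsilon,\delta)$-algorithm with $\delta\le1/(2T)$ has $T=\Omega\big(H(2\epsilon)/\log(R/\epsilon)\big)$.
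2. Expected regret at most $\epsilon$ requires $T\log\log(4T)=\Omega\big(H(4\epsilon)/\log(R/\epsilon)\big)$.
3. Suppose that $H(Qs)\le H(s)/2$ for some $Q>1$ and all small $s$. Then every $(\epsilon,\delta)$-algorithm has
$$T=\Omega\left(H(2\epsilon)\min\Big\{1,\ \frac{\log(1/\delta)}{\log(R/\epsilon)}\Big\}\right).$$
In particular, (1) then holds for expected regret, and $T=\Omega(H(2\epsilon))$ when $\delta\le\epsilon/R$.

*Proof.* Insert (3) into Theorem 5.1. For item 3, use (b) with $s=2\epsilon$ and $s'=2Q\epsilon$. An algorithm with expected regret at most $\epsilon$ is a $(2\epsilon,1/2)$-algorithm. ∎

The condition in item 3 holds whenever $H(s)=\Theta((R/s)^p\log^q(R/s))$ with $p>0$.

### 5.1 Comparison with upper bounds

Let $T^*(\epsilon,\delta)$ be the least number of queries of an $(\epsilon,\delta)$-algorithm. Define
$$\Psi(\epsilon,\Lambda)=\min_{m\ge1}\Big\{m+\Lambda\Big(\frac{Rw_m}\epsilon\Big)^2\,\mathbf 1[Rw_m\ge\epsilon]\Big\}.$$

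**Theorem 5.2.** Let Assumption 3.1 hold, let $\epsilon>0$ and $0<\delta\le1/2$, and put $\Lambda=\ell+L(\epsilon)$. Then
$$c\,\frac\ell\Lambda\,\Psi(2\epsilon,\Lambda)\ \le\ T^*(\epsilon,\delta)\ \le\ C\,\Psi(\epsilon/2,\Lambda).$$

When $\delta\le e^{-L(\epsilon)}$, the two sides agree up to absolute constants in cost and accuracy. For Hölder kernels, this only requires $\delta$ to be polynomially small in $\epsilon/R$.

#### 5.1.1 Squared exponential kernel

On $[0,1]^d$, Kühn [14] proved that
$$H(\epsilon)=\Theta\left(\frac{\log^{d+1}(R/\epsilon)}{(\log\log(R/\epsilon))^d}\right).$$
Multiplying $\epsilon$ by a polylogarithmic factor does not change this order. So (7) alone gives $T=\Omega\big((\log(R/\epsilon)/\log\log(R/\epsilon))^d\big)$ at $\delta=1/2$. Krieg's method already suffices in this case. Lemma 5.3 is needed for rougher kernels.

#### 5.1.2 Matérn kernel

On $[0,1]^d$, the Matérn RKHS with parameter $\nu$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm [5, Lemma 3]. The $w_m$ are the approximation numbers of its embedding into the bounded functions [4, Prop. 4.2]. The estimates in [15, Sec. 3.3] give
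$$w_m=\Theta(m^{-\nu/d}),\qquad H(\epsilon)=\Theta\big((R/\epsilon)^{d/(\nu+d/2)}\big).$$

**Corollary 5.2.** For the Matérn kernel, uniformly in $0<\delta\le\epsilon/R$ as $\epsilon\to0$,
$$T^*(\epsilon,\delta)=\Theta\left(\min\Big\{\Big(\frac R\epsilon\Big)^{d/\nu},\ \Big(\frac{R\sqrt{\log(1/\delta)}}\epsilon\Big)^{d/(\nu+d/2)}\Big\}\right).$$

*Proof.* The kernel is Hölder continuous, so $\Lambda=\Theta(\ell)$ by (3). The first term is the order of the least $m$ with $Rw_m<\epsilon$. The second is the order of $\min_m\{m+\ell R^2w_m^2/\epsilon^2\}$. Apply Theorem 5.2. ∎

### 5.2 Discussions and limitations

**Function values and linear queries.** The upper bound in Theorem 5.2 uses linear queries. A particular kernel can be harder with function values alone. For the Matérn kernel, the exponent is then $d/\nu$ [5]. We do not characterize the randomized complexity with function values.

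**Irregular entropy.** Without the growth condition in Corollary 5.1, our bound for Hölder kernels falls short of (1) by a factor $\log(2T)$ at constant failure probability, and by $\log\log(4T)$ for expected regret. We do not know whether these factors can be removed.

## 6 A Kernel on Which Randomization Beats the Entropy Bound

The term involving $L$ cannot be deleted from Theorem 5.1, even for algorithms that only evaluate $f$.

**Theorem 6.1.** Let $R=1$. There is a kernel on $[0,1]$ satisfying Assumption 3.1 for which $H(\epsilon)=\Omega(\epsilon^{-4/3})$, although an $(\epsilon,\epsilon^2)$-algorithm exists that uses $O(\epsilon^{-1}\log(1/\epsilon))$ function evaluations.

The feature set of this kernel is a union of Euclidean balls in orthogonal subspaces. A few random evaluations estimate the minimum on each ball without locating it. Only the best ball then has to be examined in full.

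## 7 Conclusions

For Hölder kernels, metric entropy limits randomized optimization in essentially the same way as it limits deterministic optimization. For merely continuous kernels, it does not. At high confidence, the widths of the kernel and the size of a grid determine the complexity with linear queries. It remains open to find a corresponding formula for function values, and to remove the extra logarithms for irregular entropy.

## Appendix

### A. Proofs of Lemmas 4.1 and 4.2

For Lemma 4.1, run the algorithm independently $r$ times on $f$ and $r$ times on $-f$. Evaluate $f$ at all reported points, and let $v$ be the largest absolute value found. One of $f$ and $-f$ has minimum $-\|f\|_\infty$. A miss requires all $r$ runs on that function to fail.

For Lemma 4.2, orthonormalize each query against its predecessors. If a query is redundant, replace it by the first coordinate vector outside their span before orthonormalizing. The new answers $y_1,\dots,y_n$ determine the original ones. The new queries $b_i=b_i(y_1,\dots,y_{i-1})$ are Borel and orthonormal. Put
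$$V_y=\{\xi:\langle b_i,\xi\rangle=y_i\text{ for all }i\le n\}.$$
Apply Fubini's theorem along $b_1$, then along $b_2(y_1)$ within each resulting hyperplane, and so on. This gives the integral formula. ∎

### B. Proof of Lemma 5.1

Let $h_1,\dots,h_{N_0}$ be the centers of the given cover. The projection of $f\in S$ onto $E^\perp$ lies in $S$, so $f$ is within $3s/4$ of some $h_i+E$.

Take an optimal $s'$-cover of $S$. If $f$ lies in its ball with center $h$, then $f$ is within $3s/4$ of the set
$$\{g\in h_i+E:\|g-h\|_\infty\le2s'\}.$$
This set has diameter at most $4s'$. By the volume bound in dimension $\dim E$, it is covered by $(1+32s'/s)^{\dim E}$ balls of radius $s/4$. Taking all pairs $(h,i)$ and enlarging the radii to $s$ gives a cover of $S$ of the stated size. ∎

### C. Proof of Lemma 5.2

Use Lemma 4.1 with $r=7$ and $n=14(T+1)$. It suffices to prove that $w:=w_{4n-1}\le\sqrt{8n}\,(8n+2)\epsilon$. Suppose otherwise.

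We first use a maximal-volume argument, as in [4]. Choose $x_1,\dots,x_{4n}$ to maximize the determinant of the kernel matrix $\Gamma$. The maximum is positive because $w>0$. By maximality, each $k_{x_i}$ has distance at least $w$ from the span of the others. Hence $(\Gamma^{-1})_{ii}\le w^{-2}$ and $\operatorname{tr}\Gamma^{-1}\le4n/w^2$. So at least $2n$ eigenvalues of $\Gamma$ are at least $w^2/2$.

Let $F$ consist of the functions $f=\sum_i\alpha_ik_{x_i}$ with $\alpha$ in the span of $2n$ corresponding eigenvectors. For $f\in F$,
$$4n\|f\|_\infty^2\ge\alpha^\top\Gamma^2\alpha\ge\frac{w^2}2\|f\|^2.$$
Thus every $f\in F$ with $\|f\|_\infty\le(8n+2)\epsilon$ belongs to $S$.

Draw $f\in F$ with density proportional to $\exp(-\|f\|_\infty/\epsilon)$. Then $\|f\|_\infty/\epsilon$ has a gamma distribution with mean $2n$, so $\mathbb P(\|f\|_\infty\le8n\epsilon)\ge3/4$.

Fix a seed and a fiber $V\subset F$ whose output satisfies $v\le8n\epsilon$. The fiber has dimension $n$. Put $t=v+\epsilon\le9n\epsilon$ and
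$$Q=\{f\in V:\|f\|_\infty\le t\},\qquad Q'=\{f\in V:\|f\|_\infty\le t+\epsilon\}.$$
Since $Q+\frac\epsilon{2t}(Q-Q)\subset Q'$, the Brunn–Minkowski inequality gives
$$\operatorname{vol}Q'\ge(1+\epsilon/t)^n\operatorname{vol}Q\ge\tfrac{10}9\operatorname{vol}Q.$$
On $Q'$ we have $v\le\|f\|_\infty\le v+2\epsilon$, so the density varies by a factor of at most $e^2$. The mass of $Q'\setminus Q$ is therefore at least $1/(9e^2)$ times the mass of $Q$.

Every point of $Q'\setminus Q$ lies in $S$ and is missed. The sets $Q$ together contain every $f$ with $\|f\|_\infty\le8n\epsilon$ that is not missed. Integrating over fibers and seeds gives
$$2^{-7}\ge\frac{3/4-2^{-7}}{9e^2}>0.01,$$
which is false. ∎

### D. Proof of Theorem 5.2

*Lower bound.* Let $T=T^*(\epsilon,\delta)$. Lemma 5.3 gives an $m$ with $1\le m\le CT\Lambda/\ell$ such that either $w_m<2\epsilon$ or $w_m^2\le C\epsilon^2T/\ell$. In both cases, $\Psi(2\epsilon,\Lambda)\le CT\Lambda/\ell$.

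*Upper bound.* Fix $m$. If $w_m<\epsilon/2$, choose $E$ with $\dim E\le m$ and $\rho(E)<\epsilon/2$. Querying a basis of $E$ determines the projection $f_E$ of $f$, and $\|f-f_E\|_\infty\le\rho(E)$. Minimizing $f_E$ over a sufficiently fine finite net gives regret at most $\epsilon$.

Otherwise, choose $E$ with $\dim E\le m$ and $\rho(E)\le2w_m$, and again determine $f_E$. Define $W$ as in the proof of Theorem 5.1(b). Draw independent standard Gaussian vectors $g_1,\dots,g_N$ on $W$. Following [9], put
$$\hat f(z)=f_E(z)+\frac1N\sum_{j=1}^N\langle g_j,f\rangle\,g_j(z)\qquad(z\in Z).$$
This has mean $f(z)$. Each summand is a product of centered Gaussian variables with standard deviations at most $1$ and $2w_m$. Since $w_m\ge\epsilon/2$, Bernstein's inequality for subexponential variables [16, Sec. 2.8] gives
$$\mathbb P\big(|\hat f(z)-f(z)|\ge\epsilon/32\big)\le2\exp(-cN\epsilon^2/w_m^2).$$
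Take $N=\lceil C\Lambda w_m^2/\epsilon^2\rceil$. With probability at least $1-\delta$, all errors on $Z$ are then below $\epsilon/32$.

From a fixed dense sequence in $S$, select the first $\tilde f$ with $\max_Z|\tilde f-\hat f|<\epsilon/32$, and report a minimizer of it. If there is none, report a fixed point. On the event above, $\tilde f$ exists, and (2) gives $\|f-\tilde f\|_\infty\le\epsilon/8+\epsilon/4$. The regret is then at most $3\epsilon/4$, at a cost of $m+N$ queries. Minimizing over $m$ completes the proof. ∎

### E. Proof of Theorem 6.1

*The kernel.* Take the orthogonal sum of Euclidean spaces $G_{j,i}$ of dimension $2^j$, where $j\ge0$ and $1\le i\le2^j$. We call these spaces *blocks*, and call $j$ their *level*. In each block, take the centered ball of radius $2^{-j}$.

On consecutive intervals accumulating at $1$, let $\phi$ trace these balls in order of level, using space-filling curves that start and end at $0$. Put $\phi(1)=0$. The radii tend to zero, so $\phi$ is continuous on $[0,1]$. Taking the smallest preimage gives a Borel right inverse.

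Set $k(x,y)=\langle\phi(x),\phi(y)\rangle$. Its RKHS is isometric to the orthogonal sum. For $f=(f_{j,i})$,
$$-\min f=\|f\|_\infty=\max_{j,i}a_{j,i},\qquad a_{j,i}=2^{-j}\|f_{j,i}\|.$$

*The entropy.* Level $j$ spans a space of dimension $4^j$, on which $\|f\|\le2^{3j/2}\|f\|_\infty$. So $S$ contains the sup-norm ball of radius $b=2^{-3j/2}$ in that space. By comparison of volumes, this ball contains $2^{4^j}$ points at mutual distances greater than $b/2$. Hence $H(b/4)\ge4^j\log2$, which gives $H(\epsilon)=\Omega(\epsilon^{-4/3})$.

*The algorithm.* Any linear query within one block is a rescaled function evaluation. The root mean square of $N$ standard Gaussian queries to a block estimates $\|f_{j,i}\|$ with relative error $\eta\le1/2$, except with probability $2e^{-cN\eta^2}$. Thus $C\eta^{-2}\log(1/\epsilon)$ evaluations give failure probability at most $\epsilon^3/4$. Proceed as follows.

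1. Ignore the levels with $2^j>1/\epsilon$. They have $a_{j,i}<\epsilon$. At most $2/\epsilon$ blocks remain.
2. Read every coordinate in the levels with $2^j\le\epsilon^{-1/2}$. This costs $O(1/\epsilon)$ evaluations.
3. In each other remaining block, compute an estimate $\tilde a_{j,i}$ of $a_{j,i}$ with relative error $1/2$. Then estimate again with relative error $\min\{1/2,\epsilon/(4\tilde a_{j,i})\}$. The second estimate has absolute error at most $\epsilon/2$.
4. Read the whole block with the largest estimate, using at most $1/\epsilon$ evaluations. Evaluate and report the minimizer on its ball.

With probability at least $1-\epsilon^2$, all estimates are accurate, and the regret is then at most $\epsilon$. The blocks in step 3 have $4^{-j}<\epsilon$, so $\sum a_{j,i}^2\le\epsilon$ over these blocks. When the estimates are accurate, that step costs at most
$$C\log(1/\epsilon)\sum\Big(1+\frac{a_{j,i}^2}{\epsilon^2}\Big)=O\big(\epsilon^{-1}\log(1/\epsilon)\big).$$
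If this budget would be exceeded, the algorithm stops and reports a fixed point. ∎
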